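# Learning the F-measure and the Jaccard Index from a Few Labels per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-label classification with $m$ labels when training examples are only partly annotated. For each example, the learner may draw $a$ random relevant labels (*tags*) and ask whether $b$ labels of its choice are relevant (*checks*). Its predictions are scored against the complete label set, by the F-measure or the Jaccard index. For both measures, and all budgets up to a constant fraction of $m$, we show that the minimax regret with unlimited data is

$$\frac{1}{(1+\min\{a,b\})^2}\exp\left(-\Theta\left(1+\frac{b^2}{m}+\Big(\frac{a^3}{m}\Big)^{1/2}+\Big(\frac{a^3b^2}{m}\Big)^{1/4}\right)\right).$$

Small constant regret therefore takes $\Theta(m^{1/2})$ checks alone or $\Theta(m^{1/3})$ tags alone, while $O(\epsilon^{-1/2})$ of each give regret $\epsilon$ for every $m$. Bayes consistency is possible exactly when $a+b\ge m$. We also obtain the optimal finite sample rate for a finite class of classifiers when $m$ is unrestricted.

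## 1 Introduction

A multi-label classifier assigns to each instance a subset of $m$ labels. The predicted set is commonly compared with the true set by the F-measure or the Jaccard index. Both measures divide the overlap of the two sets by a quantity that depends on the whole true set, so neither is a sum of per-label scores. With complete annotation, the F-measure is well understood: there are Bayes consistent plug-in rules (Waegeman et al., 2014) and convex calibrated surrogates (Zhang et al., 2020).

Complete annotation is rarely available when $m$ is large, and it is natural to ask how much of it is needed. One line of work studies rules that use only the marginal probabilities of the labels, which can be learned by checking one label per example. Waegeman et al. (2014) show that the standard rules of this type have constant worst case regret. A second line of work assumes that each example comes with one relevant label (Cole et al., 2021). For a loss that averages precision and recall, Cohen et al. (2024) show that vanishing regret is then impossible in the agnostic case, and give multiplicative guarantees instead. These results treat one label per example or all of them. To our knowledge, the number of labels per example needed for a given accuracy has remained open for either kind of annotation.

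We answer this question with an idea that Chaudhuri and Tewari (2016) developed for ranking with top-$k$ feedback. They show that unbiased estimation from $k$ coordinates requires the estimated function to decompose over $k$ coordinates at a time. They also exploit the normalizer of NDCG to build two distributions that generate the same top-1 feedback but have different optimal actions. We make both steps quantitative. In our setting, the learner receives $a$ independent random relevant labels, called *tags*, and makes $b$ yes/no queries, called *checks*. A function of the label set $y$ turns out to be estimable exactly when its product with $|y|^a$ decomposes over $a+b$ coordinates. The regret is then governed by the distance from the measure to this space of functions.

The paper has two main contributions. The first is a family of nearly unbiased estimators of both measures. They show that the two kinds of annotation complement each other: $k$ tags and $k$ checks give regret $O(1/k^2)$, however large $m$ is. The second is a matching lower bound for all learners, including adaptive ones. Together they determine, up to constant factors, the number of annotations per example needed for regret $\epsilon$ (Corollary 5.3). We also find the exact threshold for Bayes consistency, and show that with $n$ examples the rate $1/k^2$ becomes $1/(k\min\{k,\log n\})$.

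Several tools come from other areas. The scale $\sqrt m$ is that of approximate inclusion-exclusion (Linial and Nisan, 1990), and we use the small error polynomials of Buhrman et al. (1999). The scale $m^{1/3}$ is that of the collision problem (Aaronson and Shi, 2004). The closest precedent for our lower bound is the Laurent polynomial method of Aaronson et al. (2020) for quantum approximate counting. From it we take the idea of a dual measure on points that grow and shrink quadratically. Here the dual measure must be sharp down to exponentially small errors, and must be realized by label sets on which decisions differ. The gain of a factor $\log n$ through polynomial approximation and moment matching is familiar from Wu and Yang (2016) and Vinayak et al. (2019). Limits on accuracy when features, rather than labels, are missing were studied by Bullins et al. (2016).

## 2 Preliminaries

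We identify a label set $y\subseteq[m]$ with its indicator vector, and write $y_S=\prod_{i\in S}y_i$. For a prediction $h\subseteq[m]$, let $s=|h|$, $t=|y|$ and $u=|h\cap y|$. The two measures are

$$F(h,y)=\frac{2u}{s+t},\qquad J(h,y)=\frac{u}{s+t-u},$$

and both equal $1$ when $h=y=\emptyset$. *Throughout, $M$ denotes either measure.* We have $M=\varphi(J)$, with $\varphi(z)=2z/(1+z)$ or $\varphi(z)=z$. In both cases $1/2\le\varphi'\le2$ on $[0,1]$. The function $1-J$ is a metric (Levandowsky and Winter, 1971).

For $h\ne\emptyset$, the precision is $p=u/s$ and the recall is $r=u/t$. *Any fraction whose denominator is a positive power of $t$ is set to $0$ at $y=\emptyset$.* Let $\omega=(p+r)/2$ if $M=F$, and $\omega=p+r-pr$ if $M=J$. Then

$$M\omega=pr,\qquad M\le\omega\le1,\qquad r\le2\omega. \tag{1}$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. We take $0^0=1$ and write $(z)_i=z(z-1)\cdots(z-i+1)$.

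The Chebyshev polynomial $T_d$ is bounded by $1$ on $[-1,1]$, has all its roots in $(-1,1)$, and satisfies $T_d(1+z)\ge\frac12(1+\sqrt{2z})^d$ for $z\ge0$. For $d\ge1$, the Fejér polynomial $Q_d(z)=(1-T_d(1-2z))/(2d^2z)$ has degree $d-1$ and satisfies

$$Q_d(0)=1,\qquad 0\le zQ_d(z)\le d^{-2}\quad\text{for }z\in[0,1]. \tag{2}$$

We use two published results. The first is the symmetrized form of the bound for quantum search with small error.

**Fact 1** (Buhrman et al., 1999). *For all integers $N\ge1$ and $d\ge0$, there is a real polynomial $R$ of degree at most $d$ with $R(0)=1$ and $|R(i)|\le Ce^{-cd^2/N}$ for $i=1,\dots,N$.*

**Fact 2** (Stone, 1977). *There is a nearest neighbor regression rule whose expected $L_1$ error tends to zero for every distribution with Euclidean covariates and a bounded response.*

## 3 Problem Setting and Multi-label Learning Algorithm

**Formal problem setting:** Examples $(x,y)$ are drawn independently from an unknown distribution $\mathcal D$, with $x$ in a Euclidean space. For each example in turn, the learner sees $x$ and requests at most $a$ tags and $b\le m$ checks. A tag is an independent uniform element of $y$, or the symbol "none" if $y=\emptyset$. This models independent annotators who each name one relevant label. A check of label $i$ reveals $y_i$. Requests may be randomized and may depend on everything seen so far. We call the requests and answers for one example its *transcript*.

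After $n$ examples, the learner outputs a classifier $f_n$. Its regret is

$$\mathrm{Reg}(f_n)=\sup_f\mathbb E\,M(f(x),y)-\mathbb E\,M(f_n(x),y),$$

where the supremum is over all measurable classifiers. Our main object is the *limiting regret*

$$\rho(m,a,b)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \limsup_{n\to\infty}\ \mathbb E\,\mathrm{Reg}(f_n).$$

The bounds are expressed through

$$L=L(a,b)=\frac{b^2}{m}+\Big(\frac{a^3}{m}\Big)^{1/2}+\Big(\frac{a^3b^2}{m}\Big)^{1/4}.$$

**Relation between feedback and structure of measures:** Let $\mathcal V(a,b)$ be the linear space of functions $G:\{0,1\}^m\to\mathbb R$ for which $t^aG(y)$ agrees on $\{0,1\}^m$ with a polynomial of degree at most $a+b$. These spaces increase with $a$ and $b$, and

$$G\in\mathcal V(a,b),\ G'\in\mathcal V(a',b')\ \Longrightarrow\ GG'\in\mathcal V(a+a',b+b'). \tag{3}$$

The next lemma extends Lemma 1 of Chaudhuri and Tewari (2016), which corresponds to $a=0$.

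**Lemma 1.** *Under any strategy with $a$ tags and $b$ checks, the probability of each transcript, as a function of $y$, lies in $\mathcal V(a,b)$. Conversely, every $G\in\mathcal V(a,b)$ has a bounded unbiased estimator based on $a$ tags and checks of a uniformly random set of $b$ labels.*

Algorithm 1 replaces each $M(h,\cdot)$ by a function in this space.

> **Algorithm 1: Plug-in Prediction from Tags and Checks**
>
> 1. Input: a function $G_h\in\mathcal V(a,b)$ for every $h\subseteq[m]$.
> 2. For each example, request $a$ tags and check a uniformly random set of $b$ labels.
> 3. Form the unbiased estimate of every $G_h(y)$ given by Lemma 1.
> 4. For each $h$, regress these estimates on $x$ using Fact 2, obtaining $\hat\eta_h$.
> 5. Output $f_n(x)=\arg\max_h\hat\eta_h(x)$.

**Illustrative examples:** Precision lies in $\mathcal V(0,1)$, since we can check a random label of $h$. Recall lies in $\mathcal V(1,0)$, since we can test whether a tag falls in $h$. Hence $pr$ and $\omega$ lie in $\mathcal V(1,1)$. The function $1/t$ lies in $\mathcal V(2,0)$, because it is the probability that two tags name the same label.

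## 4 Nearly Unbiased Estimators of the Measures

### 4.1 One Kind of Feedback

**Checks:** The denominator of $M$ is an affine function of $y$ that is at least $s$. Approximating its reciprocal by a polynomial works best when $s$ is large.

**Tags:** The measure is also a function of $r$ and $s/t$. Approximating it by a polynomial in these quantities works best when $s$ is small.

Taking the better method for each $s$ gives the following bound.

**Lemma 2.** *Let $a+b<m$ and $h\ne\emptyset$. There is $G\in\mathcal V(a,b)$ with $|M(h,y)-G(y)|\le C\omega e^{-cL}$ for all $y$.*

### 4.2 Both Kinds of Feedback

Since $M=pr/\omega$, the function $M(1-Q_d(\omega))$ is a polynomial in precision and recall. We estimate it without bias and apply Lemma 2 to the remainder. The two gains multiply.

**Lemma 3.** *Let $a+b<m$. For every $h$, there is $G_h\in\mathcal V(a,b)$ with*

$$\max_y|M(h,y)-G_h(y)|\le\frac{Ce^{-cL}}{(1+\min\{a,b\})^2}.$$

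### 4.3 Regret Bounds

**Theorem 4.1.** *For $a+b<m$, Algorithm 1 with the functions of Lemma 3 gives*

$$\rho(m,a,b)\le\frac{Ce^{-cL}}{(1+\min\{a,b\})^2}.$$

The number of examples that Algorithm 1 needs depends on $m$. For a finite class of classifiers, we can remove this dependence by checking labels inside the predicted sets.

**Theorem 4.2.** *Let $a=b=k\ge1$, let $\mathcal H$ be a class of $H\ge2$ classifiers, and let $n\ge(kH)^4$. There is a learner such that, for every $\mathcal D$,*

$$\max_{f\in\mathcal H}\mathbb E\,M(f(x),y)-\mathbb E\,M(f_n(x),y)\le\frac{C}{k\min\{k,\log n\}},$$

*where the last expectation includes the training process. The constant does not depend on $m$.*

**Discussion:** These bounds concern information. Algorithm 1 enumerates all predictions, and we make no claim that it is computationally efficient. The next section shows that both theorems are optimal up to their constants.

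## 5 Impossibility of Smaller Regret

**Theorem 5.1.** *If $1\le a+b\le10^{-6}m$, then*

$$\rho(m,a,b)\ge\frac{c\,e^{-CL}}{(1+\min\{a,b\})^2}.$$

*The same bound holds for the worst case expected regret at every sample size, even when $x$ is constant and $y$ is never empty.*

The proof, given in the supplementary section, uses random label sets for which every transcript probability is a linear combination of $t^{-a},\dots,t^b$. Lemma 4 supplies two laws of $t$ that agree on these powers but disagree on the normalizer of $M$.

**Lemma 4.** *Let $a,b\ge0$ and $\ell\ge1$ be integers. Put $q_i=4+i^2/\ell^2$ and $\sigma=\lceil4\ell+4a+a^3/\ell^2\rceil$. There are distributions $\pi_0,\pi_1$ on the integers in $[\sigma/q_a,\,2\sigma q_b]$ such that $\mathbb E_{\pi_0}t^j=\mathbb E_{\pi_1}t^j$ for all integers $-a\le j\le b$, and*

$$\Big|\mathbb E_{\pi_0}\frac z{z+t}-\mathbb E_{\pi_1}\frac z{z+t}\Big|\ge e^{-21\ell}\qquad\text{for all }z\in[\sigma/2,\sigma].$$

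Lemma 5 turns a disagreement in value into a disagreement about the best prediction, losing only a constant factor.

**Lemma 5.** *Let $B\subseteq[m]$ with $1\in B$ and $|B|\ge2$, and put $\Gamma(y)=M(B,y)-M(\{1\},y)$. Let $\mu_0,\mu_1$ be laws of $y$ whose transcript laws are within total variation $\tau$ under every strategy. Put $\Delta=|\mathbb E_{\mu_0}\Gamma-\mathbb E_{\mu_1}\Gamma|$.*

*There are distributions $\mathcal D_0,\mathcal D_1$ with constant $x$, where $\mathcal D_i$ mixes $\mu_i$ with point masses at $B$ and $\{1\}$, with two properties. Under each, $B$ or $\{1\}$ is Bayes optimal. The expected regret of any learner with $n$ examples, averaged over the two, is at least $(1-n\tau)\Delta/336$.*

The same lemma locates the point at which the regret vanishes.

**Theorem 5.2.** *For $m\ge3$, we have $\rho(m,a,b)=0$ if and only if $a+b\ge m$.*

**Corollary 5.3.** *For $\epsilon$ below an absolute constant, the least budget $a+b$ with $\rho(m,a,b)\le\epsilon$ has the following order.*

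| Feedback | Annotations per example |
|---|---|
| Checks only | $\min\{m,\ m^{1/2}\log^{1/2}(1/\epsilon)\}$ |
| Tags only | $\min\{m,\ m^{1/3}\log^{2/3}(1/\epsilon)\}$ |
| Both | $\min\{m,\ \epsilon^{-1/2},\ m^{1/5}\log^{4/5}(2+\epsilon^{-1}m^{-2/5})\}$ |

Finally, the dependence on $k$ and $n$ in Theorem 4.2 cannot be improved.

**Theorem 5.4.** *Let $a=b=k\ge1$ and $n\ge2$. There are $m$ and a class of two classifiers such that every learner, proper or not, has expected regret at least $c/(k\min\{k,\log n\})$ on some distribution whose Bayes classifier is in the class.*

In particular, when $m$ is unrestricted, reaching the limiting rate $1/k^2$ takes $e^{\Omega(k)}$ examples.

## References

S. Aaronson, R. Kothari, W. Kretschmer, and J. Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. *CCC*, 2020.

S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 2004.

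H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

S. Chaudhuri and A. Tewari. Online learning to rank with feedback at the top. *AISTATS*, 2016.

L. Cohen, Y. Mansour, S. Moran, and H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029, 2024.

E. Cole, O. Mac Aodha, T. Lorieul, P. Perona, D. Morris, and N. Jojic. Multi-label learning from single positive labels. *CVPR*, 2021.

M. Levandowsky and D. Winter. Distance between sets. *Nature*, 1971.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

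W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR*, 2014.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

M. Zhang, H. G. Ramaswamy, and S. Agarwal. Convex calibrated surrogates for the multi-label F-measure. *ICML*, 2020.

## 6 Supplementary

### Proof of Lemma 1

The probability of a transcript is a constant, determined by the strategy, times one factor for each answer. A tag contributes $y_i/t$ or $\mathbb 1(y=\emptyset)$, both in $\mathcal V(1,0)$. A check contributes $y_i$ or $1-y_i$, both in $\mathcal V(0,1)$. The first claim follows from (3).

Conversely, write $t^aG(y)=\sum_{|S|\le a+b}c_Sy_S$. If $a\ge1$, then $c_\emptyset=0$ and we omit that term. For each $S$, fix a sequence of $a$ elements of $S$, with repetitions allowed, that leaves a set $S'\subseteq S$ of at most $b$ elements unused. Let $E_S$ be the event that the tags equal this sequence and all labels of $S'$ are checked and found relevant. Then

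$$\Pr(E_S\mid y)=\beta_S\,y_S/t^a,\qquad\beta_S=(b)_{|S'|}/(m)_{|S'|}>0.$$

The estimator is $\sum_Sc_S\mathbb 1(E_S)/\beta_S$, except that it outputs $G(\emptyset)$ if a tag is "none". It is unbiased and takes finitely many values. ∎

### Proof of Lemma 2

We obtain error at most $C\omega e^{-cE_i}$ for each of the exponents

$$E_1=b^2/m,\qquad E_2=b\sqrt{s/m},\qquad E_3=a\min\{1,\sqrt{a/s}\}.$$

This suffices. Indeed, $E_3\ge(a^3/m)^{1/2}$ because $a,s\le m$. The quantity $(a^3b^2/m)^{1/4}$ equals $\sqrt{E_2E_3}$ if $s\ge a$, and equals $E_1^{1/4}E_3^{3/4}$ if $s<a$. Hence $\max_iE_i\ge L/3$.

**Checks:** Write $M=\kappa u/D$, where $(\kappa,D)$ is $(2,s+t)$ or $(1,s+t-u)$. The function $D$ is affine in $y$ and takes integer values in $[s,s+m]\subseteq[1,2m]$. For any polynomial $R$ of degree at most $b$ with $R(0)=1$, the function

$$G=\kappa u\,\frac{1-R(D)}{D}$$

lies in $\mathcal V(0,b)$, and $|M-G|=M|R(D)|\le\omega|R(D)|$. Fact 1 with $N=2m$ gives the exponent $E_1$. For $E_2$, take

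$$R(D)=\frac{T_b(1-2(D-s)/m)}{T_b(1+2s/m)}.$$

Then $|R(D)|\le2(1+2\sqrt{s/m})^{-b}\le2e^{-E_2}$.

**Tags:** If $a<5$, then $E_3<5$ and $G=0$ suffices. Otherwise, let $d=\lfloor a/5\rfloor$ and $\Lambda=d\min\{1,\sqrt{d/s}\}\ge cE_3$. Put $\xi=s/t\in\mathcal V(2,0)$. Since $r/(1+\xi)=u/(s+t)\le1/2$, we have

$$M=\sum_{j\ge0}\kappa_j\Big(\frac r{1+\xi}\Big)^{j+1}.$$

For $F$, $\kappa_0=2$ and the other coefficients vanish. For $J$, all coefficients equal $1$.

We approximate the powers of $1/(1+\xi)$ using

$$R(z)=T_d(1-2dz/s)\prod_{i=1}^d(1-iz/s).$$

This polynomial vanishes at $z=s/t$ for $1\le t\le d$, and has absolute value at most $1$ there for $t>d$. Moreover,

$$R(-1/2)\ge T_d(1+d/s)\ge2^{\Lambda-1}.$$

We have $R(0)=1$, and all roots $z_i$ of $R$ are positive. Thus $1/R(z)$ is the product of the factors $z_i/((1+z_i)-(1+z))$. Its expansion $\sum_{l\ge0}\gamma_l(1+z)^l$ therefore has nonnegative coefficients and converges at $z=-1/2$. Evaluating there gives

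$$\sum_{l\le j}\gamma_l\le2^j/R(-1/2)\le2^{j+1-\Lambda}.$$

Define

$$P_j(z)=\frac{1-R(z)\sum_{l\le j}\gamma_l(1+z)^l}{(1+z)^{j+1}}.$$

The numerator vanishes to order $j+1$ at $-1$, so $P_j$ is a polynomial of degree at most $2d-1$. For $y\ne\emptyset$, the preceding bounds give $|(1+\xi)^{-j-1}-P_j(\xi)|\le2^{j+1-\Lambda}$.

Let $j_0=\lceil\Lambda/2\rceil\le d$ and $G=\sum_{j<j_0}\kappa_jr^{j+1}P_j(\xi)$. By (3), $G\in\mathcal V(5d,0)\subseteq\mathcal V(a,b)$. Both $M$ and $G$ vanish at $y=\emptyset$. Elsewhere,

$$|M-G|\le2r\sum_{j<j_0}2^{j+1-\Lambda}+2r\sum_{j\ge j_0}2^{-j}\le12\,r\,2^{-\Lambda/2}.$$

Since $r\le2\omega$, this gives the exponent $E_3$. ∎

### Proof of Lemma 3

If $h=\emptyset$, then $M=\mathbb 1(y=\emptyset)$, which lies in $\mathcal V(a,b)$ when $a\ge1$. When $a=0$, we have $L=b^2/m$, and we take $G_h=R(t)$ with $R$ from Fact 1.

For $h\ne\emptyset$, put $d=\lfloor\min\{a,b\}/2\rfloor+1$. Let $G$ be given by Lemma 2 for the budgets $a-d+1\ge a/2$ and $b-d+1\ge b/2$. These budgets reduce $L$ by a factor of at most $4$. Define

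$$G_h=pr\,\frac{1-Q_d(\omega)}{\omega}+Q_d(\omega)\,G,$$

where the fraction denotes a polynomial in $\omega$. Both the first term and $Q_d(\omega)$ lie in $\mathcal V(d-1,d-1)$, so $G_h\in\mathcal V(a,b)$. By (1), the first term equals $M(1-Q_d(\omega))$. Hence, by (2),

$$|M-G_h|=Q_d(\omega)\,|M-G|\le C\,\omega Q_d(\omega)\,e^{-cL}\le Cd^{-2}e^{-cL}.$$

Finally, $d\ge(1+\min\{a,b\})/2$. ∎

### Proof of Theorem 4.1

Let $\delta$ be the error bound in Lemma 3, and let $\eta_h(x)=\mathbb E[G_h(y)\mid x]$. This is the regression function in step 4, and it is within $\delta$ of $\mathbb E[M(h,y)\mid x]$. Since $f_n(x)$ maximizes $\hat\eta_h(x)$,

$$\mathbb E\,\mathrm{Reg}(f_n)\le2\delta+2\sum_h\mathbb E|\hat\eta_h(x)-\eta_h(x)|.$$

The sum has finitely many terms, and each tends to zero by Fact 2. ∎

### Proof of Theorem 4.2

We first estimate $M(h,y)$ from one example. If $h=\emptyset$, one tag reveals the value exactly, so assume $h\ne\emptyset$.

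A *trial* checks a uniform label of $h$ and tests whether a fresh tag lies in $h$. It yields two independent bits with means $p$ and $r$. The trial *wins* if both bits are $1$. For $J$, it *stops* if at least one bit is $1$. For $F$, it stops if the bit selected by a fair coin is $1$. In both cases a winning trial stops, the stopping probability is $\omega$, and the winning probability is $pr=M\omega$.

Fix an integer $1\le d\le k$, and run $d$ independent blocks of $N=\lfloor k/d\rfloor$ trials, indexed by $0,\dots,d-1$. Let $Y_i$ indicate that some trial of block $i$ stops. Let $W$ indicate that block $0$ has a stopping trial and that the first such trial wins. With $\bar\omega=1-(1-\omega)^N$, we have $\mathbb EY_i=\bar\omega$ and $\mathbb EW=M\bar\omega$. Set

$$\sum_{j<d}c_jz^j=\frac{1-(1-z)Q_d(z)}z,\qquad Z=W\sum_{j<d}c_jY_1\cdots Y_j.$$

The coefficients of $T_d(1-2z)$ alternate in sign, so their absolute values sum to $T_d(3)\le6^d$. It follows that $|Z|\le\sum_j|c_j|\le6^d$.

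By independence, $M-\mathbb EZ=M(1-\bar\omega)Q_d(\bar\omega)$. This is zero if $\omega\in\{0,1\}$. Otherwise $\bar\omega/(1-\bar\omega)=(1-\omega)^{-N}-1\ge N\omega$, and (1) and (2) give

$$|M-\mathbb EZ|\le\frac{\omega(1-\bar\omega)}{d^2\bar\omega}\le\frac1{d^2N}\le\frac2{dk}.$$

Assign $\lfloor n/H\rfloor$ examples to each $f\in\mathcal H$, average $Z$ over them with $h=f(x)$, and output the classifier with the largest average. The expected largest deviation of an average from its mean is at most the square root of the sum of the variances. This is at most $6^dH\sqrt{2/n}$. The expected regret relative to $\mathcal H$ is therefore at most

$$\frac4{dk}+\frac{3\cdot6^dH}{\sqrt n}.$$

Take $d=\min\{k,\lceil(\log n)/16\rceil\}$. Then $6^d\le6n^{1/8}$, while $H/\sqrt n\le n^{-1/4}/k$. The second term is at most $18n^{-1/8}/k\le C/(k\log n)$. ∎

### Proof of Lemma 4

**Nodes:** Take $a$ *low* nodes $\sigma/q_1,\dots,\sigma/q_a$ and $b+2$ *high* nodes $\sigma,2\sigma,\sigma q_1,\dots,\sigma q_b$. List all of them as $v_1<v_2<\cdots$. Comparison with an integral gives $\sum_{i\ge1}1/q_i\le\pi\ell/4\le\ell$. Consequently,

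$$\sum_i\frac1{v_i}\le\frac{3/2+\ell+4a+a^3/\ell^2}{\sigma}\le1.$$

Round the nodes to integers by setting $t_1=\lceil v_1\rceil$ and $t_{i+1}=\lceil t_iv_{i+1}/v_i\rceil$. The ratio $t_i/v_i$ starts in $[1,1+1/v_1]$, is nondecreasing, and grows by at most $1/v_{i+1}$ at each step. Hence the $t_i$ are distinct, and

$$v_i\le t_i\le2v_i,\qquad|1-t_j/t_i|\ge|1-v_j/v_i|\quad(i\ne j). \tag{4}$$

**Signed measure:** Define

$$\Omega(\zeta)=\prod_{i\text{ low}}\Big(1-\frac{t_i}\zeta\Big)\prod_{i\text{ high}}\Big(1-\frac\zeta{t_i}\Big),\qquad\nu_i=\frac1{\Omega'(t_i)}.$$

For $-a\le j\le b$, the rational function $\zeta^j/\Omega(\zeta)$ has poles only at the $t_i$, and is $O(|\zeta|^{-2})$ at infinity. Its residues therefore sum to zero. Together with the partial fraction expansion of $1/\Omega$, this gives

$$\sum_i\nu_it_i^j=0\quad(-a\le j\le b),\qquad\sum_i\frac{\nu_i}{z+t_i}=-\frac1{\Omega(-z)}. \tag{5}$$

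In particular, the positive and negative parts of $\nu$ each have mass $\|\nu\|_1/2$. Normalize them to obtain $\pi_0$ and $\pi_1$. These have the required support and moments.

**Norm of the measure:** For $1\le j\le N$,

$$\prod_{i\le N,\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(N-j)!\,(N+j)!}{2\,(N!)^2}\ge\frac12.$$

Also, $|1-q_j/q_i|=|1-j^2/i^2|/(1+4\ell^2/i^2)$, and $\prod_{i\ge1}(1+4\ell^2/i^2)=\sinh(2\pi\ell)/(2\pi\ell)$. This proves the first of the bounds

$$\prod_{i\le N,\,i\ne j}\Big|1-\frac{q_j}{q_i}\Big|\ge e^{-7\ell},\qquad\prod_{i\ge1}\Big(1-\frac w{q_i}\Big)\ge e^{-3\ell}\quad(0\le w\le2). \tag{6}$$

The second follows from $1-z\ge4^{-z}$ on $[0,1/2]$.

The number $|\nu_i|$ equals $t_i$ divided by the absolute value of the product of the other factors of $\Omega$ at $t_i$. By (4), we may bound that product from below using the unrounded nodes. There are three cases.

- At $v_i=\sigma q_j$, the nodes $\sigma$ and $2\sigma$ contribute $(q_j-1)(q_j/2-1)\ge q_j^2/6$. By (6), the rest contribute at least $e^{-10\ell}$. Thus $|\nu_i|\le12\sigma e^{10\ell}/q_j$.
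- At $v_i=\sigma/q_j$, the nodes $\sigma$ and $2\sigma$ contribute at least $1/2$, and the rest at least $e^{-10\ell}$. Thus $|\nu_i|\le4\sigma e^{10\ell}/q_j$.
- At $v_i\in\{\sigma,2\sigma\}$, two uses of the second bound in (6) give $|\nu_i|\le4\sigma e^{6\ell}$.

Summing, $\|\nu\|_1\le(16\ell+8)\sigma e^{10\ell}\le\sigma e^{14\ell}$.

**Gap:** For $z\in[\sigma/2,\sigma]$,

$$\log\Omega(-z)\le\sum_{i\text{ low}}\frac{t_i}z+\sum_{i\text{ high}}\frac z{t_i}\le4\ell+\frac32+\ell\le7\ell.$$

By (5), the gap in the statement equals $2z/(\Omega(-z)\|\nu\|_1)$, which is at least $e^{-21\ell}$. ∎

### Proof of Lemma 5

In this proof, let $s=|B|$. Put $\alpha=\varphi(1/s)\le2/3$, $\theta=1/40$, and

$$\lambda=1+\frac{\theta\,(\mathbb E_{\mu_0}\Gamma+\mathbb E_{\mu_1}\Gamma)}{2(1-\alpha)}\in[0.925,\,1.075].$$

Under $\mathcal D_i$, let the law of $y$ be proportional to $\delta_B+\lambda\delta_{\{1\}}+\theta\mu_i$. The normalizer is the same for both $i$ and is at most $2.1$. The unnormalized value of a prediction is

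$$V_i(h)=M(h,B)+\lambda M(h,\{1\})+\theta\,\mathbb E_{\mu_i}M(h,y).$$

The choice of $\lambda$ gives

$$V_i(B)-V_i(\{1\})=(1-\lambda)(1-\alpha)+\theta\,\mathbb E_{\mu_i}\Gamma=\pm\theta\Delta/2, \tag{7}$$

with opposite signs for $i=0$ and $i=1$.

We claim that $V_i(h)\le V_i(B)$ for every $h\ne\{1\}$. The triangle inequality for $1-J$ and the bounds on $\varphi'$ imply

$$M(h,y)-M(B,y)\le2(1-J(h,B))\le4(1-M(h,B)).$$

Therefore

$$V_i(B)-V_i(h)\ge0.9\,\big(1-M(h,B)\big)-\lambda\,\big(M(h,\{1\})-\alpha\big).$$

The last bracket is positive only if $1\in h$ and $j=|h|<s$. In that case $2\le j<s$, and

$$\frac{1-M(h,B)}{M(h,\{1\})-\alpha}\ge\frac{1-\varphi(j/s)}{\varphi(1/j)-\varphi(1/s)}.$$

The right side equals $j$ for the Jaccard index, and $1+\frac{(j-1)(s-1)}{2(s+j)}$ for the F-measure. Both are at least $1.2$. Since $0.9\cdot1.2>\lambda$, the claim follows.

By (7) and the claim, under one distribution $B$ is optimal and $\{1\}$ has regret at least $\Delta/168$. Under the other, $\{1\}$ is optimal and every other prediction has regret at least $\Delta/168$. Coupling the examples one at a time shows that the learner's two output laws are within total variation $n\tau$. The probabilities of these two errors thus sum to at least $1-n\tau$. Averaging completes the proof. ∎

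### Proof of Theorem 5.1

Apply Lemma 4 with $\ell=\lceil324L\rceil$, and put $g=e^{-21\ell}$. Since $L\le3(a+b)$, we have $\ell\le m/324$. Since $a\le\ell+a^3/\ell^2$, we have $\sigma\le9(\ell+a^3/\ell^2)$. Hence

$$\sigma+2\sigma q_b\le81\Big(\ell+\frac{b^2}\ell+\frac{a^3}{\ell^2}+\frac{a^3b^2}{\ell^4}\Big)\le m,$$

because each term in the bracket is at most $m/324$. Let $B=[\sigma]$ and $O=[m]\setminus B$, so that $|O|\ge2\sigma q_b$.

To sample from $\mu_i$, draw $t\sim\pi_i$, and then choose $u$ by one of the two rules below. Let $y$ be the union of a uniform $u$-subset of $B\setminus\{1\}$ and an independent uniform $(t-u)$-subset of $O$. Then $y\ne\emptyset$ and $\Gamma(y)=M(B,y)$.

**First rule:** Set $u=\lfloor\sigma/q_a\rfloor\le t$. Since $\sigma\ge q_a\ge4$, we have $\sigma/(2q_a)\le u\le\sigma/4$. Here $F(B,y)=2u/(\sigma+t)$ and $J(B,y)=u/(\sigma-u+t)$. Lemma 4, with $z=\sigma$ or $z=\sigma-u$, gives

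$$\Delta\ge ug/\sigma\ge g/(2q_a). \tag{8}$$

**Second rule:** Let $K=\lceil2\sigma q_b/g\rceil$. Let $u$ be the number of elements of $[\sigma-1]$ in a uniform $t$-subset of $[K]$. The set $[K]$ only serves to define this law, so $K$ may exceed $m$. With $\beta=(\sigma-1)/K$,

$$\frac g{4q_b}\le\beta\le\frac g8,\qquad\mathbb E[u\mid t]=\beta t,\qquad\mathbb E[u(u-1)\mid t]\le\beta^2t^2.$$

Thus $\mathbb E[F(B,y)\mid t]=2\beta t/(\sigma+t)$. For the Jaccard index,

$$J(B,y)=\frac u{\sigma-1+t}+\frac{u(u-1)}{(\sigma-1+t)(\sigma+t-u)}.$$

The last denominator is at least $t^2$, so the conditional mean of the last term lies in $[0,\beta^2]$. Use $t/(z+t)=1-z/(z+t)$ and Lemma 4, with $z=\sigma$ or $z=\sigma-1$. For both measures,

$$\Delta\ge\beta g-\beta^2\ge g^2/(8q_b).$$

**Indistinguishability:** If $1\in S$, then $y_S=0$. Otherwise, suppose $S$ has $i$ elements in $B$ and $j$ in $O$. Then

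$$\mathbb E[y_S\mid t,u]=\frac{(u)_i\,(t-u)_j}{(\sigma-1)_i\,(|O|)_j},$$

which is a polynomial in $(t,u)$ of total degree at most $|S|$. Under the first rule, $u$ is constant. Under the second, $\mathbb E[(u)_l\mid t]$ is a constant multiple of $(t)_l$ for every $l$. In either case, $\mathbb E[y_S\mid t]$ is a polynomial in $t$ of degree at most $|S|$.

By Lemma 1, the probability of any transcript given $t$ is therefore a linear combination of $t^{-a},\dots,t^b$. Its mean is the same under $\pi_0$ and $\pi_1$, so Lemma 5 applies with $\tau=0$.

The better of the two rules has $\Delta\ge g^2/(8\min\{q_a,q_b\})$. The theorem follows from $\min\{q_a,q_b\}\le4(1+\min\{a,b\})^2$ and $g^2\ge ce^{-CL}$. The two distributions do not depend on $n$, so the bound also holds for the limit superior under one of them. ∎

### Proof of Theorem 5.2

If $a+b\ge m$, every function lies in $\mathcal V(a,b)$. Algorithm 1 with $G_h=M(h,\cdot)$ then has limiting regret zero.

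Suppose $a+b<m$, and let $\nu(y)=(-1)^tt^a$. Parity is orthogonal to all polynomials of degree less than $m$, so $\sum_y\nu(y)G(y)=0$ for every $G\in\mathcal V(a,b)$. The normalized positive and negative parts of $\nu$ thus have identical transcript laws. Put $A_s=\sum_y\nu(y)M([s],y)$. By Lemma 5, it suffices to find $s\ge2$ with $A_s\ne A_1$.

For a polynomial $P$ of degree at most $N$ and $z>0$, we have the partial fraction identity

$$\sum_{v=0}^N(-1)^v\binom Nv\frac{P(v)}{z+v}=\frac{N!\,P(-z)}{z(z+1)\cdots(z+N)}. \tag{9}$$

**F-measure:** Over sets of size $t$, the mean of $u$ is $st/m$. So (9) gives

$$A_s=\frac{2(-s)^{a+1}}{m\binom{m+s}s}.$$

Now $A_2=A_1$ requires $m+2=2^{a+2}$, and $A_3=A_1$ requires $(m+2)(m+3)=2\cdot3^{a+2}$. These cannot both hold, since $4$ does not divide $2\cdot3^{a+2}$.

**Jaccard index:** Sum first over $y\cap[s]$, and let $v=|y\setminus[s]|$. Then $A_1$ is the sum (9) with $N=m-1$, $z=1$ and $P(v)=-(1+v)^a$. It is nonzero exactly when $a=0$. Likewise, $A_2$ is the sum (9) with $N=m-2$, $z=2$ and $P(v)=2(2+v)^a-2(1+v)^a$. It is nonzero exactly when $a\ge1$. Hence $A_1\ne A_2$. ∎

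### Proof of Corollary 5.3

A budget of $m$ always suffices. A budget of zero does not, since it cannot distinguish $y=\emptyset$ from $y=[m]$. It remains to invert Theorems 4.1 and 5.1 for $k=a+b$. For the lower bounds we may assume $1\le k\le10^{-6}m$.

The first two rows follow from $L(0,k)=k^2/m$ and $L(k,0)=(k^3/m)^{1/2}$.

For the third row, put $w=km^{-1/5}$. Every split of the budget has $L\le3w^{5/4}$, and the most even split has $L\ge cw^{5/4}$ when $k\ge2$. The best limiting regret is therefore

$$m^{-2/5}\,w^{-2}\,e^{-\Theta(w^{5/4})},$$

up to constant factors. The least $w$ that makes this at most $\epsilon$ has order $\min\{\eta^{-1/2},\log^{4/5}(2+1/\eta)\}$, where $\eta=\epsilon m^{2/5}$. ∎

### Proof of Theorem 5.4

In both cases below, the class consists of the constant predictions $B$ and $\{1\}$ from Lemma 5. Let $d=\lceil\log_2(4n)\rceil$. If $d>k$, then $\min\{k,\log n\}\ge ck$, and the proof of Theorem 5.1 with $m=2\cdot10^6k^5$ gives the result. Assume from now on that $d\le k$.

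Apply Lemma 4 with $(d,0,1)$ in place of $(a,b,\ell)$. Multiply $\sigma$ and all support points by a large integer multiple of $60kd$. This preserves the moment identities and the gap. Construct $\mu_0,\mu_1$ as in the proof of Theorem 5.1, with the constant $u=\sigma/(60kd)$. Since $t\ge\sigma/(5d^2)$, the recall of $B$ satisfies $r=u/t\le d/(12k)$. As in (8),

$$\Delta\ge\frac{e^{-21}}{60kd}.$$

It remains to show that $\tau\le1/(2n)$. We may reveal all $k$ tags before the checks, since this only helps the learner. Call the binary vector that records which tags lie in $B$ the *pattern*.

Given $t$, the probability of each pattern is a polynomial in $r$. The absolute values of the coefficients of $r^j$, summed over all patterns, total $\binom kj2^j$. The first $d$ moments of $r$ agree under $\pi_0$ and $\pi_1$. The $\ell_1$ distance between the two pattern laws is thus at most

$$\sum_{j>d}\binom kj2^j\Big(\frac d{12k}\Big)^j\le\sum_{j>d}(e/6)^j\le2^{-d}\le\frac1{4n}.$$

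Consider a simulator that knows only the pattern. It draws $y\cap B$ and the tags in $B$ from their true laws, which do not depend on $t$. For the other tags, it draws distinct uniform labels of $O$. It answers checks in $B$ truthfully, and declares a label of $O$ relevant only if that label was tagged.

Condition on $t$ and the pattern. The true tags in $O$ are distinct except with probability $k^2/(t-u)$. When they are distinct, they have the simulator's law, and the rest of $y\cap O$ is a uniform subset of the untagged labels of $O$. The checks made against the simulator hit this subset with probability at most $kt/(|O|-k)$.

Choose the scaling factor, and then $m$, so large that these two probabilities sum to at most $1/(8n)$ for every $t$ in the supports. Each true transcript law is then within total variation $1/(8n)$ of its simulation, so $\tau\le1/(2n)$. Lemma 5 gives expected regret at least

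$$\frac{\Delta}{672}\ge\frac c{k\min\{k,\log n\}}.\qquad∎$$
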